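# A necessary and sufficient mesh condition for uniform convergence of finite elements with measurable coefficients, with application to state-constrained control

Claude

*Autonomous unpublished manuscript*

**Abstract**

State-constrained, nonconvex control problems for semilinear elliptic equations with bounded measurable coefficients, in dimension $n\ge3$, are discretized by Lagrange elements of any fixed degree. To every regular family of triangulations we attach a number $D\in[0,1]$, the asymptotic proportion of dyadic scales at which the mesh is coarse. If $D=0$, the discrete states converge uniformly, and the discrete solutions of every stable problem accumulate at optimal relaxed controls. If $D>0$ and every element and every interior face has an interior vertex, both conclusions fail for some elliptic operator. Under the same assumption on the vertices, the worst growth exponent of the discrete states, in terms of the local mesh size, is exactly $(n-2)D/2$.

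## 1 INTRODUCTION

Casas (1996) showed that the finite element solutions of a stable, state-constrained elliptic control problem accumulate at optimal relaxed controls. His proof rests on the uniform convergence of the discrete states. For this he assumes Lipschitz coefficients, a convex or smooth domain, and regular triangulations satisfying the inverse assumption. The continuous problem only needs bounded measurable coefficients and a Lipschitz domain, and the inverse assumption excludes local refinement. This raises two questions. On which triangulations does convergence hold for every elliptic operator? How large can the discrete states become on the others?

Several sufficient conditions are known. Casas and Mateos (2002) study uniform convergence and state constraints on quasi-uniform meshes. Demlow, Leykekhman, Schatz and Wahlbin (2012) treat the Laplacian on mildly graded meshes. Ciarlet and Raviart (1973) and Aguilera and Caffarelli (1986) use angle conditions that give a discrete maximum principle. The closest work is that of Diening, Scharle and Süli (2021). They prove uniform Hölder bounds for linear elements and measurable coefficients on regular meshes that are nonobtuse with respect to the given coefficient matrix, and they ask what remains true under shape regularity alone. We know of no earlier characterization of the admissible meshes.

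We give one for $n\ge3$ and Lagrange elements of any fixed degree. Seen from a point, a scale $r$ is coarse if the ball of radius $r$ meets an element of size comparable to $r$. Let $D$ be the asymptotic proportion of coarse dyadic scales above the local mesh size (Definition 2). We prove the following.

- Uniform Hölder bounds, uniform convergence of the states, and convergence of the stable control problems each hold for all elliptic operators if and only if $D=0$ (Theorem 3).
- The discrete states can grow like the local mesh size to the power $-\beta$ when $0<\beta<(n-2)D/2$, and they cannot when $\beta>(n-2)D/2$ (Theorems 1 and 2).

The main point is the necessity, which concerns an arbitrary prescribed family of meshes, whatever its angles. It uses the assumption that every element and every interior face has an interior vertex. The operator we construct is symmetric, but in general anisotropic and discontinuous, and it depends on the family. For one fixed operator the condition $D=0$ is sufficient but need not be necessary.

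The upper bound combines the compactness method of Avellaneda and Lin (1987), the div-curl argument of Murat (1978) and Tartar, and the superapproximation of Nitsche and Schatz (1974). For the lower bound we build coefficients from a gradient and a divergence free field, as Souček (1984) did for elliptic systems, starting from radial examples like those of Meyers (1963). The additional idea is that a finite element equation only needs the product of these two fields to be positive on average over each element. The set where the product is negative can then be moved into a single coarse element. Our way of counting scales is related to the mean porosity of Koskela and Rohde (1997).

## 2 THE OPTIMAL CONTROL PROBLEM AND ITS RELAXATION

Throughout, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $n\ge3$, and
$$b=\frac{n-2}{2}.$$
For $\nu\ge1$, let $\mathcal M(\nu)$ be the set of measurable matrix fields $a$ on $\mathbb R^n$ such that
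$$a(x)\xi\cdot\xi\ge\nu^{-1}|\xi|^2,\qquad |a(x)\xi|\le\nu|\xi|\qquad\text{for a.e. }x\text{ and all }\xi .$$
An *elliptic operator* is an operator $Ay=-\operatorname{div}(a\nabla y)$ with $a\in\mathcal M(\nu)$ for some $\nu$.

Let $\mathcal K$ be a nonempty compact subset of a Euclidean space, and let $\mathcal U$ be the set of measurable maps $u:\Omega\to\mathcal K$. The functions $f,L:\Omega\times(\mathbb R\times\mathcal K)\to\mathbb R$ are of Carathéodory type, and $f$ is nonincreasing in $y$. We assume that for some $q>n/2$ and every $M>0$ there are $\psi_M\in L^q(\Omega)$ and $\phi_M\in L^1(\Omega)$ with
$$|f(x,y,u)|\le\psi_M(x),\qquad |L(x,y,u)|\le\phi_M(x)\qquad\text{for }|y|\le M,\ u\in\mathcal K. \tag{1}$$
The state $y_u\in H_0^1(\Omega)\cap L^\infty(\Omega)$ solves $Ay=f(x,y,u)$. Given $g\in C(\bar\Omega\times\mathbb R)$ and $\delta\in\mathbb R$, the problem is
$$(P_\delta)\qquad\text{minimize } J(u)=\int_\Omega L(x,y_u,u)\,dx,\qquad u\in\mathcal U,\quad g(x,y_u(x))\le\delta\ \ \forall x\in\bar\Omega .$$

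Let $\mathcal R$ be the set of weakly measurable maps from $\Omega$ to the probability measures on $\mathcal K$, with the weak* topology of $L^1(\Omega,C(\mathcal K))^*$. It is compact and metrizable, and $\mathcal U$, embedded by means of Dirac measures, is dense in it; see Warga (1972). We put $f_R(x,y,r)=\int_{\mathcal K}f(x,y,k)\,dr(k)$ and define $L_R$ likewise. Replacing $\mathcal U,f,L$ by $\mathcal R,f_R,L_R$ gives the states $y_r$, the cost $J_R$ and the relaxed problem $(RP_\delta)$.

By truncation and the method of Stampacchia (1965), as in Casas (1996), $y_r$ exists, is unique, and satisfies $|y_r|\le M_0$ with $M_0$ independent of $r$. By the De Giorgi–Nash theorem the states are bounded in a Hölder space on $\bar\Omega$.

Let $\delta_0$ be the infimum of the levels $\delta$ for which $(P_\delta)$ has a feasible control.

**Definition 1** (Casas, 1996) *For $\delta>\delta_0$, problem $(P_\delta)$ is called stable if $\delta'\mapsto\inf(P_{\delta'})$ is continuous at $\delta$.*

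This function is monotone, so stability fails for at most countably many levels.

## 3 THE TRIANGULATIONS

Let $h\le1/2$ run through a sequence tending to zero. Let $\mathcal T_h$ be a conforming family of closed simplices $T$, of diameters $h_T$, with $\max h_T=h$. Their union is $\bar\Omega_h\subset\bar\Omega$, with interior $\Omega_h$ and boundary $\Gamma_h$. The next two hypotheses are always in force.

**(H1)** There is $\kappa>0$ such that every element $T$ contains a ball of radius $\kappa h_T$.

**(H2)** Every compact subset of $\Omega$ lies in $\Omega_h$ for small $h$. There are $r_0\in(0,1]$ and $\Lambda$ such that, for all $h$ and $x_0\in\bar\Omega_h$, in suitable orthonormal coordinates $(x_1,x')$ with origin $x_0$,
$$\Omega_h\cap B(x_0,r_0)=\{x_1>\gamma(x')\}\cap B(x_0,r_0),$$
where $\gamma$ is $\Lambda$-Lipschitz on $\mathbb R^{n-1}$. We may take $\gamma\ge-2r_0$.

Hypothesis (H2) covers Lipschitz polyhedra with $\Omega_h=\Omega$, and convex domains exhausted by inscribed convex polyhedra. The last hypothesis is used only for the lower bounds.

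**(H3)** Every element, and every $(n-1)$-face common to two elements, has a vertex in $\Omega_h$.

The *star* of a vertex is the union of the elements containing it. By (H1) and (H2), these elements are bounded in number and can be joined to one another through common faces. Hence their diameters are comparable. Assign one of these diameters to each vertex and interpolate linearly. The resulting function has bounded gradient, so it is uniformly Lipschitz on $\bar\Omega_h$ by (H2). Therefore
$$h_{T'}\le C\big(h_T+\operatorname{dist}(T,T')\big)\qquad\forall T,T'\in\mathcal T_h. \tag{2}$$

Fix a degree $\ell\ge1$. The space $V_h$ consists of the continuous functions on $\mathbb R^n$ that vanish outside $\Omega_h$ and are polynomials of degree at most $\ell$ on each element. We write $I_h$ for Lagrange interpolation, and use the elementwise interpolation and inverse estimates of Ciarlet (1978). For $F\in L^q(\Omega)$, let $y_h\in V_h$ solve
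$$\int a\nabla y_h\cdot\nabla\varphi\,dx=\int F\varphi\,dx\qquad\forall\varphi\in V_h. \tag{3}$$

For $x\in\bar\Omega_h$ and $r\ge0$, let $H_h(x,r)$ be the largest diameter of an element at distance at most $r$ from $x$. The local mesh size is $h_x=H_h(x,0)$.

**Definition 2** *An integer $k\ge1$ is $\varepsilon$-coarse at $x$ if $H_h(x,2^{-k})>\varepsilon2^{-k}$. Let $M_h^\varepsilon(x,N)$ be the number of such integers in $\{1,\dots,N\}$. We set*
$$D_\varepsilon=\limsup_{h\to0}\ \sup\Big\{\frac{M^\varepsilon_h(x,N)}{N}:\ x\in\bar\Omega_h,\ N\ge1,\ 2^{-N}\ge h_x\Big\},\qquad D=\sup_{0<\varepsilon\le1}D_\varepsilon .$$

**Remark 1** Every $\varepsilon$-coarse $k$ satisfies $k>\log_2(\varepsilon/h)$. So if $\min h_T\ge ch^s$ with $s\ge1$, then $D\le1-1/s$. In particular the inverse assumption gives $D=0$.

Geometric refinement toward a point $x_0\in\Omega$, with $h_T\approx\min\{h,\ h^s+\operatorname{dist}(T,x_0)\}$, makes all the scales between $h^s$ and $h$ coarse at $x_0$. In this case $D=1-1/s$.

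Algebraic grading toward a set $\Sigma$, with $h_T\approx h^s+h\operatorname{dist}(T,\Sigma)^{1-1/s}$, gives $H_h(x,r)\le Cr(h_x/r)^{1/s}$ for $r\ge h_x$. The number of $\varepsilon$-coarse scales is then bounded, and $D=0$. Thus $D$ is not determined by the largest and the smallest element sizes.

## 4 ESTIMATES FOR THE DISCRETE STATES

We shall use the following fact twice. Suppose that $\xi\ne0$, $\sigma\cdot\xi\ge c|\xi|^2$ and $|\sigma|\le C|\xi|$. Then the symmetric matrix
$$S(\xi,\sigma)=\frac{\sigma\otimes\sigma}{\sigma\cdot\xi}+I-\frac{\xi\otimes\xi}{|\xi|^2} \tag{4}$$
maps $\xi$ to $\sigma$, and its eigenvalues lie between two positive numbers depending only on $c$ and $C$. Indeed, normalize $|\xi|=1$ and write $\zeta=t\xi+\zeta'$ with $\zeta'\perp\xi$. Then $S\zeta\cdot\zeta=(\sigma\cdot\zeta)^2/(\sigma\cdot\xi)+|\zeta'|^2$, while $c|t|\le|\sigma\cdot\zeta|+C|\zeta'|$.

**Lemma 1** *Given $\nu$, there are $\varepsilon\in(0,1]$, $C>0$ and $\theta=2^{-m}$, $m\in\mathbb N$, with the following property. Let $a\in\mathcal M(\nu)$, $x\in\bar\Omega_h$, $r\le r_0$ and $H_h(x,r)\le\varepsilon r$. Suppose that $v\in V_h$ and $\mu\ge0$ satisfy*
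$$\Big|\int a\nabla v\cdot\nabla\varphi\Big|\le\mu\|\nabla\varphi\|_{L^2}\qquad\text{for all }\varphi\in V_h\text{ supported in }B(x,r).$$
*Then*
$$\|\nabla v\|_{L^2(B(x,\theta r))}\le\tfrac12\theta^{b}\|\nabla v\|_{L^2(B(x,r))}+C\mu .$$

*Proof.* The number $\theta\le1/16$ is fixed at the end. If no $\varepsilon$ and $C$ work, we rescale to the unit ball $B_1$. We obtain meshes whose size in $B_1$ tends to zero, matrices $a_j$, numbers $\mu_j\to0$ and functions $v_j$ with
$$\|\nabla v_j\|_{L^2(B_1)}=1,\qquad\|\nabla v_j\|_{L^2(B_\theta)}>\tfrac12\theta^b. \tag{5}$$
After rotations, the domains coincide in $B_1$ with $\{x_1>\gamma_j(x')\}$, where $-2\le\gamma_j(0)\le0$. We may assume that $\gamma_j\to\gamma$ locally uniformly. Put $E=B_{1/2}\cap\{x_1>\gamma(x')\}$.

Along a subsequence one of two cases occurs. If $B_{1/2}$ lies in all the domains, we subtract from $v_j$ its mean over $B_{1/2}$. If it lies in none, $v_j$ vanishes on a fixed proportion of $B_1$. In both cases Poincaré's inequality bounds $v_j$ in $H^1(B_{1/2})$ in terms of $n$ and $\Lambda$. So we may assume that $v_j\to v$ weakly in $H^1(B_{1/2})$ and strongly in $L^2(B_{1/2})$, and that $\sigma_j=a_j\nabla v_j\rightharpoonup\sigma$ in $L^2$. We have $v=0$ a.e. in $B_{1/2}\setminus E$. Testing with interpolants of functions in $C_c^\infty(E)$ gives $\operatorname{div}\sigma=0$ in $E$.

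Let $0\le\eta\in C_c^\infty(B_{1/2})$. The derivatives of $v_j$ of order $\ell+1$ vanish on each element, so the interpolation and inverse estimates give
$$\|\nabla(\eta v_j-I_h(\eta v_j))\|_{L^2(T)}\le C_\eta h_T\|v_j\|_{H^1(T)} .$$
In both cases $I_h(\eta v_j)$ is an admissible test function for large $j$. Hence $\int\sigma_j\cdot\nabla(\eta v_j)\to0$. Since $\eta v\in H^1_0(E)$, it follows that
$$\lim_j\int\eta\,\sigma_j\cdot\nabla v_j=-\int v\,\sigma\cdot\nabla\eta=\int\eta\,\sigma\cdot\nabla v. \tag{6}$$
Now $\sigma_j\cdot\nabla v_j\ge\nu^{-1}|\nabla v_j|^2\ge\nu^{-3}|\sigma_j|^2$. By (6) and weak lower semicontinuity,
$$\sigma\cdot\nabla v\ge\nu^{-1}|\nabla v|^2,\qquad|\sigma|\le\nu^3|\nabla v|\qquad\text{a.e.}$$
Let $\tilde a=S(\nabla v,\sigma)$ where $\nabla v\neq0$, and $\tilde a=I$ elsewhere. Then $\operatorname{div}(\tilde a\nabla v)=0$ in $E$, with ellipticity constants depending only on $\nu$.

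The interior and boundary De Giorgi–Nash estimates (Gilbarg and Trudinger, 1983, Theorems 8.24, 8.25 and 8.29) give $\|v\|_{C^{0,\alpha_0}(B_{1/4})}\le C\|v\|_{L^2(B_{1/2})}$, where $\alpha_0>0$ and $C$ depend only on $n,\nu,\Lambda$. We apply Caccioppoli's inequality to $v-v(0)$ if $B_{4\theta}\subset E$. Otherwise $v$ has a zero in $B_{4\theta}$, and we apply it to $v$. Thus
$$\int_{B_{2\theta}}|\nabla v|^2\le C_0\theta^{2b+2\alpha_0},\qquad C_0=C_0(n,\nu,\Lambda).$$
Take $\eta\le1$ in (6), equal to 1 on $B_\theta$ and supported in $B_{2\theta}$. We find $\limsup_j\int_{B_\theta}|\nabla v_j|^2\le\nu^4C_0\theta^{2b+2\alpha_0}$. This contradicts (5) once $\nu^4C_0\theta^{2\alpha_0}<1/4$. $\square$

**Theorem 1** *Let $\nu\ge1$ and $q>n/2$. The solutions of (3) satisfy the following estimates, with constants independent of $h$, $F$ and $a\in\mathcal M(\nu)$.*

*(i) For every $\beta>bD$, we have $|y_h(x)|\le C_\beta\,h_x^{-\beta}\|F\|_{L^q(\Omega)}$ for all $x\in\bar\Omega_h$.*

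*(ii) If $D=0$, then $\|y_h\|_{C^{0,\alpha'}(\bar\Omega)}\le C\|F\|_{L^q(\Omega)}$ for some $\alpha'>0$.*

*Proof.* We may assume that $\|F\|_{L^q}=1$. Since $\|\nabla y_h\|_{L^2}\le C$ and each $V_h$ is finite dimensional, we may also discard finitely many $h$. Fix $x\in\bar\Omega_h$ and put
$$e_k=2^{bk}\|\nabla y_h\|_{L^2(B(x,2^{-k}))}.$$
For every $k$ we have $e_{k+1}\le2^be_k$. By the Hölder and Sobolev inequalities, Lemma 1 applies with $\mu=Cr^{b+2-n/q}$. So if $2^{-k}\le r_0$ and $k$ is not $\varepsilon$-coarse,
$$e_{k+m}\le\tfrac12e_k+C2^{-k(2-n/q)} .$$
Choose $\alpha\in(0,1)$ with $\alpha\le2-n/q$ and $2^{\alpha m}\le3/2$. For a sufficiently large constant $C'$, the numbers $\hat e_k=\max\{2^{\alpha k}e_k,C'\}$ satisfy $\hat e_{k+m}\le\hat e_k$ at these indices. At all indices, $\hat e_{k+1}\le2^{b+\alpha}\hat e_k$. Start at the first $k\ge1$ with $2^{-k}\le r_0$, advance by 1 at coarse indices, and advance by $m$ at the others. This yields
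$$e_k\le C\,2^{-\alpha k+(b+\alpha)M^\varepsilon_h(x,k)}.$$

Let $N$ be the largest integer with $2^{-N}\ge h_x$. Take either $d\in(D,1)$ or $d=1$. For small $h$, uniformly in $x$, we have $M_h^\varepsilon(x,k)\le dk$ for $k\le N$. Therefore
$$e_k\le C\,2^{k(bd-\alpha(1-d))},\qquad1\le k\le N. \tag{7}$$

We turn to the smaller scales. By (2), for a small constant $c$, every element $T$ meeting $B(x,ch_x)$ has diameter comparable to $h_x$. Moreover $T\cap B(x,h_x)$ contains a copy of $T$ reduced by a fixed ratio. Equivalence of norms on polynomials gives $|\nabla y_h|\le C2^Ne_N$ in $B(x,ch_x)$. Hence
$$e_k\le C\,2^{N-k}e_N,\qquad k>N. \tag{8}$$

By Poincaré's inequality, the means of $y_h$ over $B(x,2^{-k})$ and $B(x,2^{-k-1})$ differ by at most $Ce_k$. So $|y_h(x)|\le C+C\sum_{k\ge1}e_k$. Taking $d=\min\{1,\beta/b\}$ in (7) and using (8), we obtain (i).

If $D=0$, choose $d>0$ so small that $bd-\alpha(1-d)\le-\alpha/2$. Then $e_k\le C2^{-\alpha k/2}$ for all $k$ and all $x\in\bar\Omega_h$. Since $y_h$ vanishes outside $\Omega_h$, we get $\int_{B}|\nabla y_h|\le Cr^{n-1+\alpha/2}$ for every ball $B$ of radius $r$ in $\mathbb R^n$. Morrey's theorem (Gilbarg and Trudinger, 1983, Theorem 7.19) gives (ii) with $\alpha'=\alpha/2$. $\square$

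## 5 UNBOUNDED DISCRETE STATES

In the last proof we allowed a loss of $2^b$ at each coarse scale. We now show that this loss really occurs.

For $0<\rho<1$ put $O=\{\rho<|\xi|<1\}$ and $O^+=O\cap\{\xi_1>0\}$, and let $\mathbf e$ be the first coordinate vector. A *block with gain $Z$* is a smooth function $w$ on $\mathbb R^n$ together with a smooth field $\sigma$ such that $\operatorname{div}\sigma=0$ and
$$(w,\sigma)=(\xi_1,\mathbf e)\ \text{ for }|\xi|\ge1,\qquad(w,\sigma)=(Z\xi_1,Z\mathbf e)\ \text{ for }|\xi|\le\rho .$$

**Lemma 2** *(i) If $1\le Z<\rho^{-1}$, there is a block with gain $Z$ such that $\sigma\cdot\nabla w>0$ everywhere and $w=0$ on $\{\xi_1=0\}$.*

*(ii) Let $1\le Z<\rho^{-n/2}$, let $E$ be $O$ or $O^+$, and let $B^*\subset E$ be an open ball. There is a block with gain $Z$ such that*
$$\sigma\cdot\nabla w>0\ \text{ on }\bar E\setminus B^*,\qquad\int_{B^*}\sigma\cdot\nabla w>0 .$$
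*If $E=O^+$, it also satisfies $w=0$ on $\{\xi_1=0\}$.*

*Proof.* Write $r=|\xi|$ and $\omega=\xi/r$. Choose a smooth function $s(r)>0$, equal to $Z$ near $[0,\rho]$ and to 1 near $[1,\infty)$, and put $t=rs'/s$. We can arrange that $t>-1$ in case (i). Since $n/2\le n-1$, we can arrange that $t>-(n-1)$ in case (ii). Set
$$w=s\,\xi_1,\qquad\sigma=s\Big[\omega_1\omega+\Big(1+\frac t{n-1}\Big)(\mathbf e-\omega_1\omega)\Big].$$
The radial and tangential parts of $\sigma$ have divergences $\pm(n-1+t)s\,\omega_1/r$, so this is a block. Moreover
$$\sigma\cdot\nabla w=s^2\Big[(1+t)\,\omega_1^2+\Big(1+\frac t{n-1}\Big)(1-\omega_1^2)\Big].$$
This proves (i).

In case (ii), the set $Q_0=\{\sigma\cdot\nabla w\le0\}$ is a compact subset of $O\setminus\{\xi_1=0\}$. By symmetry and the divergence theorem,
$$2\int_{O^+}\sigma\cdot\nabla w=\int_O\sigma\cdot\nabla w=|B_1|(1-Z^2\rho^n)>0 .$$
If $E=O^+$, put $E'=E$. If $E=O$, let $E'$ be $O$ with the positive $\xi_2$-axis removed. In either case $E'$ is diffeomorphic to $\mathbb R^n$, has full measure in $E$, and contains $Q_0\cap E$. Choose a compact set $Q\subset E'$ that contains $Q_0\cap E$ and satisfies $\int_Q\sigma\cdot\nabla w>0$.

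In $\mathbb R^n$, any compact set can be carried into any nonempty open set by the flow of a compactly supported field pointing toward a point of that open set. Hence there is an orientation preserving diffeomorphism $\Psi$ of $\mathbb R^n$, equal to the identity outside a compact subset of $E'$, with $\Psi(Q)\subset B^*$. Replace $w$ and $\sigma$ by
$$w\circ\Psi^{-1}\qquad\text{and}\qquad\Big(\frac{D\Psi\,\sigma}{\det D\Psi}\Big)\circ\Psi^{-1}.$$
The new field is divergence free, and the new measure $\sigma\cdot\nabla w\,d\xi$ is the image of the old one under $\Psi$. Its density is positive on $\bar E\setminus\Psi(Q)$, and it gives positive mass to $\Psi(Q)$. Nothing has changed outside $E'$, so (ii) follows. $\square$

The next lemma turns a pair of fields whose product is positive on average over each element into an exact discrete solution.

**Lemma 3** *Assume (H3). Let $x_0\in\bar\Omega_h$ and $R\ge4h$, and let $\mathcal S$ be the set of elements meeting $B(x_0,5R)$. Let $W$ be Lipschitz on $\mathbb R^n$ and vanish on $\Gamma_h\cap B(x_0,6R)$. Let $X\in L^\infty(\mathbb R^n)^n$ be divergence free. Suppose that there are numbers $K$ and $p_T>0$ such that, for all $T,T'\in\mathcal S$ with $T\cap T'\ne\emptyset$,*
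$$|\nabla W|+|X|\le Kp_T\ \text{ a.e. in }T,\qquad\frac1{|T|}\int_TX\cdot\nabla W\ge\frac{p_T^2}K,\qquad p_T\le Kp_{T'}. \tag{9}$$
*Then there are $w\in V_h$ and a symmetric $a^*\in\mathcal M(\nu)$ such that*
$$\int a^*\nabla w\cdot\nabla\varphi=0\qquad\text{for all }\varphi\in V_h\text{ supported in }B(x_0,4R), \tag{10}$$
$$|w-W|\le Ch_Tp_T,\qquad cp_T\le|\nabla w|\le Cp_T\qquad\text{on every }T\in\mathcal S. \tag{11}$$
*The positive constants $\nu,c,C$ depend only on $K,n,\ell,\kappa$.*

*Proof. Step 1: choice of $w$.* For a vertex $z$ of an element of $\mathcal S$, pick one such element $T$ and put $p_z=p_T$. Call an edge of an element of $\mathcal S$ *free* if it has an endpoint in $\Omega_h$.

We first define a piecewise linear function $w^1\in V_h$. It vanishes at the boundary vertices and at the vertices that belong to no element of $\mathcal S$. At the remaining vertices we choose its values one at a time, with $|w^1(z)-W(z)|\le h_zp_z$. Each vertex has boundedly many neighbours, so we can keep $w^1(z)$ at a distance at least $ch_zp_z$ from the values already assigned to them. Thus
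$$|w^1(z)-w^1(z')|\ge ch_zp_z\qquad\text{on every free edge }[z,z']. \tag{12}$$
By (H3) every element of $\mathcal S$ has a free edge, so $w^1$ satisfies (11). If $\ell=1$, we take $w=w^1$.

If $\ell\ge2$, label the free edges by positive integers $j(z,z')\le C$ so that edges of the same element have different labels. List each free edge once, with $z\in\Omega_h$. Let $\varphi_z$ denote the piecewise linear hat function of $z$ on $\bar\Omega_h$, and set
$$w=w^1+\sum_{[z,z']}t^{\,j(z,z')}\,h_zp_z\,\varphi_z\varphi_{z'}^{\ell-1},$$
where $t>0$ is a small constant. Then $w\in V_h$, $w=w^1$ at the vertices, and (11) holds.

Transport $w|_T$, for $T\in\mathcal S$, to the reference simplex, and let $w_\ell$ be its homogeneous part of degree $\ell$. Up to a nonzero factor, $w_\ell$ is within $O(t)$ of $l\,l'^{\,\ell-1}$, where $l,l'$ are the linear parts of two different barycentric coordinates. These forms are independent. So for small $t$ the implicit function theorem shows that $w_\ell$ has a zero in $\mathbb R^n$ at which $\nabla w_\ell\ne0$. We fix such a $t$.

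*Step 2: rigidity.* Let $\Pi$ be the pointwise orthogonal projection onto $(\nabla w)^\perp$. We claim that for $T\in\mathcal S$ and $\varphi\in V_h$ there is a number $c_T$ with
$$\|\nabla\varphi-c_T\nabla w\|_{L^\infty(T)}\le C|T|^{-1}\|\Pi\nabla\varphi\|_{L^1(T)}. \tag{13}$$
This is clear for $\ell=1$.

Let $\ell\ge2$ and work on the reference simplex. Suppose that a polynomial $v$ of degree $j\in[1,\ell]$ satisfies $\nabla v\wedge\nabla w=0$. Its leading part $v_j$ satisfies $\nabla v_j\wedge\nabla w_\ell=0$, and Euler's identity gives $jv_j\nabla w_\ell=\ell w_\ell\nabla v_j$. Near the zero found in Step 1, on the side where $w_\ell>0$, it follows that $v_j=c'w_\ell^{j/\ell}$ with $c'\ne0$. Since $v_j$ is differentiable at that zero, $j=\ell$. Then $v-c'w$ has lower degree and the same property, so it is constant.

Hence the kernel of the seminorm $v\mapsto\|\nabla v\wedge\nabla w\|_{L^1}$ on polynomials of degree at most $\ell$ is spanned by $1$ and $w$. After subtracting a constant and dividing by $h_Tp_T$, the possible polynomials $w$ lie in a compact set, all of whose members have the properties of Step 1. This gives (13) with a uniform constant.

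Now let $z$ be a vertex of an element meeting $B(x_0,4R)$, and let $\omega_z$ be its star, which consists of elements of $\mathcal S$. If two of them, $T$ and $T'$, share a face, then by (H3) they share a free edge. Integrating along that edge and using (12) and (13), we get
$$|c_T-c_{T'}|\,p_z\le C|\omega_z|^{-1}\|\Pi\nabla\varphi\|_{L^1(\omega_z)}.$$
The star is connected through faces. So for every $\varphi\in V_h$ there is a number $c_z$ with
$$\|\nabla\varphi-c_z\nabla w\|_{L^1(\omega_z)}\le C\|\Pi\nabla\varphi\|_{L^1(\omega_z)}. \tag{14}$$

*Step 3: local corrections.* Let $\pi$ be supported in such a star, with $|\pi|\le Cp_z^2$ and $\int\pi=0$. We construct a field $\tau$, supported in $\omega_z$, such that
$$|\tau|\le Cp_z,\qquad\tau\cdot\nabla w=\pi,\qquad\int\tau\cdot\nabla\varphi=0\quad\forall\varphi\in V_h. \tag{15}$$
Put $\tau_0=\pi\nabla w/|\nabla w|^2$ on $\omega_z$. Since $\int\tau_0\cdot\nabla w=0$, inequality (14) gives
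$$\Big|\int\tau_0\cdot\nabla\varphi\Big|\le Cp_z\|\Pi\nabla\varphi\|_{L^1(\omega_z)}\qquad\forall\varphi\in V_h.$$
By the Hahn–Banach theorem there is a field $\tau_1$ on $\omega_z$ with $|\tau_1|\le Cp_z$ and $\int\tau_0\cdot\nabla\varphi=\int\tau_1\cdot\Pi\nabla\varphi$ for all $\varphi\in V_h$. Then $\tau=\tau_0-\Pi\tau_1$ satisfies (15).

*Step 4: the coefficients.* Let $m_T$ be the mean of $X\cdot\nabla W$ over $T$. For the elements $T$ meeting $B(x_0,4R)$, and for their vertices $z$, consider
$$\pi_T=(m_T-X\cdot\nabla W)\mathbf 1_T,\qquad\pi_z=X\cdot\nabla\big(\varphi_z(W-w)\big).$$
The function $\varphi_z(W-w)$ vanishes on all of $\partial\omega_z$, also when $z\in\Gamma_h$. Hence $\int\pi_z=0$. Clearly $\int\pi_T=0$. By (9) and (11), Step 3 applies to all these functions.

Let $\sigma$ be the sum of $X$ and all the resulting fields $\tau$. Then $\int\sigma\cdot\nabla\varphi=0$ for all $\varphi\in V_h$. The hat functions sum to one, so on every $T$ meeting $B(x_0,4R)$,
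$$\sigma\cdot\nabla w=X\cdot\nabla w+X\cdot\nabla(W-w)+m_T-X\cdot\nabla W=m_T\ge p_T^2/K .$$
The stars have bounded overlap, so $|\sigma|\le Cp_T$ there. We take $a^*=S(\nabla w,\sigma)$, as in (4), on these elements and $a^*=I$ elsewhere. $\square$

For a vertex $z$, define the discrete Green function $G=G^a_{h,z}\in V_h$ by
$$\int a\nabla\varphi\cdot\nabla G=\varphi(z)\qquad\forall\varphi\in V_h.$$
The solution of (3) then satisfies $y_h(z)=\int FG$.

**Lemma 4** *For every $t>0$ we have $\|G\|_{H^1(\Omega\setminus \bar B(z,t))}\le C_t\|G\|_{L^1(\Omega)}$, where $C_t$ is independent of $h$, $z$ and $a\in\mathcal M(\nu)$.*

*Proof.* Put $\eta(x)=\min\{1,|x-z|/t\}$ and $\eta_T=\max_T\eta$. The test function $\varphi=I_h(\eta^{n+2}G)$ vanishes at $z$. On each element $|\eta^{n+2}-\eta_T^{n+2}|\le Ch_T\eta_T^{n+1}$, and therefore
$$\|\nabla\varphi-\eta_T^{n+2}\nabla G\|_{L^2(T)}\le C\eta_T^{n+1}\|G\|_{L^2(T)} .$$
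Put $Y=\int\eta^nG^2$. Ellipticity and the Cauchy–Schwarz inequality give
$$\sum_T\eta_T^{n+2}\|\nabla G\|^2_{L^2(T)}\le C\sum_T\eta_T^n\|G\|^2_{L^2(T)}\le C\big(Y+\|G\|_{L^1}^2\big).$$
In the last step we used $\eta_T^n\le C(\eta^n+h_T^n)$ on $T$ and $h_T^n\|G\|_{L^2(T)}^2\le C\|G\|_{L^1(T)}^2$.

Thus $v=\eta^{(n+2)/2}G$ satisfies $\|\nabla v\|_{L^2}^2\le C(Y+\|G\|_{L^1}^2)$. By the Hölder and Sobolev inequalities,
$$Y=\int|v|^{\frac{2n}{n+2}}|G|^{\frac4{n+2}}\le C\big(Y+\|G\|_{L^1}^2\big)^{\frac n{n+2}}\|G\|_{L^1}^{\frac4{n+2}} .$$
Hence $Y\le C\|G\|_{L^1}^2$. Since $v=G$ outside $B(z,t)$, the lemma follows. $\square$

We now place one block in each of a long sequence of nested annuli.

**Lemma 5** *Assume (H3) and let $0<\beta<bD$. There is $\nu$ with the following property. For every $R\in(0,r_0/6]$ one can find an arbitrarily small $h$, a ball $B$ of radius $4R$, a vertex $z$ and a symmetric $a^*\in\mathcal M(\nu)$ such that*
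$$\|G^a_{h,z}\|_{L^1(\Omega)}\ge h_z^{-\beta}\qquad\text{for every }a\in\mathcal M(\nu)\text{ with }a=a^*\text{ in }B.$$

*Proof.* Choose $d$ and $\varepsilon\le1$ with $\beta/b<d<D_\varepsilon$. Along a sequence $h\to0$ there are $x_0\in\bar\Omega_h$ and $N$ such that
$$2^{-N}\ge h_{x_0},\qquad M_h^\varepsilon(x_0,N)\ge dN.$$
Decreasing $N$ if necessary, we may assume that $N$ itself is $\varepsilon$-coarse. Then $N\to\infty$, by Remark 1.

Let $\lambda$ be a large integer, to be fixed independently of $R$ and $h$, and put $\rho=2^{-\lambda}$. Only constants with a subscript $R$ depend on $R$, and no constant depends on $h$.

*Step 1: the annuli.* In the coordinates of (H2) put $\Phi(x)=(x_1-\gamma(x'),x')$. This is a volume preserving, uniformly bi-Lipschitz map of $\mathbb R^n$. It sends $x_0$ to $\xi^0=t_0\mathbf e$, where $0\le t_0\le2r_0$.

Let $I=\lfloor N/\lambda\rfloor$, and let $i_0$ be a large integer depending on $R$ but not on $h$. An index $i$ with $i_0\le i<I$ is called

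- a *boundary index* if $t_0\le\rho^{i+1}/2$, in which case we set $\zeta_i=0$;
- an *interior index* if $t_0\ge\rho^i$, in which case we set $\zeta_i=\xi^0$.

At most two indices are of neither type, and we omit them. For the others put
$$O_i=\{\rho^{i+1}<|\xi-\zeta_i|<\rho^i\}.$$
The boundary indices precede the interior ones. The ball $B(\zeta_j,\rho^j)$ lies in $B(\zeta_i,\rho^{i+1})$ whenever $j>i$, and for interior $j$ it also lies in $\{\xi_1>0\}$. We take $i_0$ so large that $\rho^{i_0}\le R$ and all these balls lie in $\Phi(B(x_0,R))$.

*Step 2: counting.* Let $k>i_0\lambda$ be $\varepsilon$-coarse at $x_0$, and let $T$ be an element that witnesses this. Shrink $T$ to diameter $\varepsilon2^{-k}$ about its point nearest to $x_0$. By (H1), $\Phi(T)$ contains an open ball of radius $4c_12^{-k}$ lying in $B(\xi^0,C_12^{-k})\cap\{\xi_1>0\}$, where $c_1$ and $C_1$ do not depend on $\lambda$. This ball contains a ball of radius $c_12^{-k}$ at distance at least $2c_12^{-k}$ from any prescribed point.

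Call an index $i$ *good* if $O_i\cap\{\xi_1>0\}$ contains a ball of radius $c_1\rho^{i+1}$ that lies in a single $\Phi(T)$. Fix an integer $m_1\ge1$ with $C_12^{-m_1}\le1/2$ and $c_12^{m_1}\ge1$. By the preceding paragraph, an index $i$ that was not omitted is good whenever the interval $[i\lambda+m_1,(i+1)\lambda-m_1]$ contains a coarse $k$. The number $I_g$ of good indices therefore satisfies
$$\lambda I_g\ge dN-\frac{2m_1N}{\lambda}-C_R. \tag{16}$$

*Step 3: the fields.* For an index that is not good, let $(w_i,\sigma_i)$ be the block of Lemma 2(i) with gain $Z_i=\rho^{-1}/2$.

For a good index, let $(w_i,\sigma_i)$ be a block of Lemma 2(ii) with gain $Z_i=\rho^{-n/2}/2$. Here $E=O^+$ for a boundary index and $E=O$ for an interior one. We choose $B^*$ so that $\zeta_i+\rho^iB^*$ lies in a single $\Phi(T)$. The ball $B^*$ can be taken from a fixed finite family, so only finitely many different blocks are used.

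Put $Z_i=1$ for all other integers $i$, and $P_i=\prod_{j<i}Z_j$. By (16),
$$\log_2(2^{-N}P_I)\ge b\lambda I_g-I-C_R\ge\Big(bd-\frac{2bm_1+1}{\lambda}\Big)N-C_R .$$
Fix $\lambda$ so large that the last bracket, which we call $\beta'$, exceeds $\beta$. Thus
$$2^{-N}P_I\ge c_R\,2^{\beta'N}. \tag{17}$$

Write $\tilde w_i(\xi)=w_i(\xi)-\xi_1$ and $\tilde\sigma_i=\sigma_i-\mathbf e$. Summing over the boundary and interior indices, set
$$\hat W(\xi)=\xi_1+\sum_iP_i\rho^i\,\tilde w_i\Big(\frac{\xi-\zeta_i}{\rho^i}\Big),\qquad\hat X(\xi)=\mathbf e+\sum_iP_i\,\tilde\sigma_i\Big(\frac{\xi-\zeta_i}{\rho^i}\Big).$$
The sums for $\nabla\hat W$ and $\hat X$ telescope. On $O_i$ the pair $(\nabla\hat W,\hat X)$ is $P_i$ times the rescaled pair $(\nabla w_i,\sigma_i)$. Outside the annuli, both fields equal $\mathbf e$ times the product of the gains of the enclosing annuli. Also $\operatorname{div}\hat X=0$, and $\hat W=0$ on $\{\xi_1=0\}$.

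Put $W=\hat W\circ\Phi$ and $X=(D\Phi)^{-1}(\hat X\circ\Phi)$. Then $\operatorname{div}X=0$, $W$ vanishes on $\Gamma_h\cap B(x_0,r_0)$, and $X\cdot\nabla W=(\hat X\cdot\nabla\hat W)\circ\Phi$.

*Step 4: verification of (9).* Define $p(x)=P_i$ for $\rho^{i+1}\le|x-x_0|<\rho^i$, $i\in\mathbb Z$, and $p(x_0)=P_I$. We have $P_i\le P_{i+1}\le\rho^{-n/2}P_i$, and $P_i=P_I$ for $i\ge I$. So $p(x)$ changes by a bounded factor when $2^{-N}+|x-x_0|$ does. By (2),
$$h_T\le C\big(2^{-N}+\operatorname{dist}(x_0,T)\big).$$
Hence $p$ is comparable on each element $T$ to $p_T=\sup_Tp$. This gives the third condition in (9).

Only finitely many blocks are used, and $|\zeta_i-\xi^0|\le\rho^{i+1}/2$. Therefore $|\nabla W|+|X|\le Cp$, which is the first condition.

On each set $\Phi^{-1}(\zeta_i+\rho^iB^*)$ replace $X\cdot\nabla W$ by its mean over that set. By Lemma 2 the modified function is at least $cp^2$ in $\Omega_h\cap B(x_0,r_0)$. Each of these sets lies in a single element, so the integrals over elements are unchanged. This gives the second condition.

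*Step 5: conclusion.* For $h\le R/4$, Lemma 3 provides $w$ and $a^*\in\mathcal M(\nu)$, with $\nu$ independent of $R$ and $h$. Since $N$ is coarse, there is an element $T$ within distance $2^{-N}$ of $x_0$ with $h_T>\varepsilon2^{-N}$. It satisfies $p_T\ge cP_I$. By (12) and (17), one of its vertices $z$ satisfies
$$|w(z)|\ge c_R2^{\beta'N},\qquad h_z\ge\varepsilon2^{-N}. \tag{18}$$
For small $h$ we have $z\in B(x_0,R)$.

Let $a\in\mathcal M(\nu)$ agree with $a^*$ in $B=B(x_0,4R)$, and put $G=G^a_{h,z}$. Take a smooth cutoff $\chi$, equal to 1 on $B(x_0,2R)$ and to 0 outside $B(x_0,3R)$. By the definition of $G$ and by (10),
$$w(z)=\int\big[a\nabla I_h(\chi w)\cdot\nabla G-a\nabla w\cdot\nabla I_h(\chi G)\big].$$
The integrand vanishes on the elements where $\chi\equiv0$ or $\chi\equiv1$. The other elements lie in $B\setminus B(x_0,3R/2)$. There $p=1$ and $W=x_1-\gamma(x')$, so $|w|+|\nabla w|\le C$ by (11). Lemma 4 now gives
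$$|w(z)|\le C_R\|G\|_{H^1(\Omega\setminus\bar B(z,R/2))}\le C_R\|G\|_{L^1(\Omega)}.$$
Since $\beta'>\beta$ and $N\to\infty$, the assertion follows from (18). $\square$

It remains to obtain one operator and one right hand side, both independent of $h$.

**Theorem 2** *Assume (H3) and let $0<\beta<bD$. There exist an elliptic operator with symmetric coefficient matrix $a$, a function $F\in C(\bar\Omega)$, a sequence $h_j\to0$ and vertices $z_j$ of $\mathcal T_{h_j}$ such that*
$$h_{z_j}^{\beta}\,\|G^a_{h_j,z_j}\|_{L^1(\Omega)}\to\infty,\qquad h_{z_j}^{\beta}\,y_{h_j}(z_j)\to+\infty .$$
*Here $h_{z_j}$ is the local size of $\mathcal T_{h_j}$ at $z_j$. Hence the threshold $bD$ in Theorem 1(i) is exact.*

*Proof.* Take $\beta_1\in(\beta,bD)$ and the number $\nu$ that Lemma 5 gives for $\beta_1$. Starting from $a^0=I$, we construct matrices $a^j\in\mathcal M(\nu)$ and numbers $s_j\in(0,1]$, with $s_0=1$.

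At step $j$ choose $R$ so small that a ball of radius $4R$ has measure at most $2^{-j}\min_{i<j}s_i$. Lemma 5 provides $h_j<1/j$, a ball $B^j$, a vertex $z_j$ and a matrix $a^*_j$. Set $a^j=a_j^*$ in $B^j$ and $a^j=a^{j-1}$ elsewhere. The stiffness matrix on $\mathcal T_{h_j}$ depends continuously on the coefficients in the $L^1$ norm. So there is $s_j$ such that
$$\|G^a_{h_j,z_j}\|_{L^1}\ge\tfrac12h_{z_j}^{-\beta_1} \tag{19}$$
for every $a\in\mathcal M(\nu)$ that differs from $a^j$ on a set of measure at most $s_j$.

Since $\sum_{i>j}|B^i|\le s_j$, the matrices $a^j$ converge a.e. to a symmetric $a\in\mathcal M(\nu)$ which satisfies (19) for every $j$. This proves the first limit.

It also shows that the functionals $F\mapsto h_{z_j}^\beta y_{h_j}(z_j)$ on $C(\bar\Omega)$ have unbounded norms. By the Banach–Steinhaus theorem they are unbounded at some $F$. Changing the sign of $F$ if necessary and passing to a subsequence, we obtain the second limit. $\square$

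**Remark 2** Hypothesis (H3) was used only in $B(x_0,6R)$. It is therefore not needed if the supremum in Definition 2 is restricted to points of a compact subset of $\Omega$.

Up to the boundary it cannot simply be dropped. Let $\Omega$ be a tetrahedron, with quasi-uniform meshes in which one corner belongs to a single element. Refine that element geometrically toward the corner, adding vertices only on the three edges of $\Omega$ that meet there. One can make $D>0$ in this way, although for $\ell=1$ the space $V_h$ does not change.

## 6 NUMERICAL APPROXIMATION OF THE CONTROL PROBLEM

Let $\mathcal U_h\subset\mathcal U$ consist of the controls that are constant on each element and equal to a fixed point of $\mathcal K$ outside $\Omega_h$. For $u_h\in\mathcal U_h$, the discrete state $y_h(u_h)\in V_h$ solves (3) with $F=f(x,y_h(u_h),u_h)$. By monotonicity and Brouwer's theorem it exists, is unique, and depends continuously on $u_h$. The discrete problem is
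$$(P_{\delta h})\qquad\begin{cases}\text{minimize } J_h(u_h)=\displaystyle\int_{\Omega_h}L(x,y_h(u_h),u_h)\,dx,\\[2mm] u_h\in\mathcal U_h,\quad g(z,y_h(u_h)(z))\le\delta\ \text{ at every vertex }z.\end{cases}$$

**Lemma 6** *Assume $D=0$. If $u_h\in\mathcal U_h$ and $u_h\to r$ in $\mathcal R$ along a sequence $h\to0$, then $y_h(u_h)\to y_r$ uniformly in $\bar\Omega$ and $J_h(u_h)\to J_R(r)$.*

*Proof.* Let $\tilde f$ be obtained from $f$ by truncating the variable $y$ at $\pm(M_0+1)$, and let $\tilde y_h$ be the corresponding discrete states. Their right hand sides are bounded in $L^q(\Omega)$. By Theorem 1(ii), a subsequence converges to some $y$, uniformly and weakly in $H^1_0(\Omega)$. By (1) and dominated convergence,
$$\sup_{k\in\mathcal K}|\tilde f(\cdot,\tilde y_h,k)-\tilde f(\cdot,y,k)|\to0\qquad\text{in }L^1(\Omega).$$
Test with $I_h\varphi$, for $\varphi\in C_c^\infty(\Omega)$, and use $u_h\to r$. We obtain $Ay=\tilde f_R(x,y,r)$, so $y=y_r$ by monotonicity.

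Hence the whole sequence converges. For small $h$ the truncation is inactive, and $\tilde y_h=y_h(u_h)$. The same dominated convergence argument, applied to $L$, gives the limit of the costs. $\square$

The same proof without discretization shows that $r\mapsto(y_r,J_R(r))$ is continuous from $\mathcal R$ to $C(\bar\Omega)\times\mathbb R$. We can now give the characterization. The passage from Lemma 6 to statement (d) follows the argument of Casas (1996).

**Theorem 3** *Let $n\ge3$ and $\ell\ge1$, and assume (H1) and (H2). Consider the following statements.*

*(a) $D=0$.*

*(b) For every elliptic operator and every $q>n/2$ there are $\alpha>0$ and $C$ such that the solutions of (3) satisfy $\|y_h\|_{C^{0,\alpha}(\bar\Omega)}\le C\|F\|_{L^q(\Omega)}$ for all $h$ and $F$.*

*(c) For every elliptic operator and every $F\in L^q(\Omega)$, $q>n/2$, the solutions of (3) converge uniformly to the solution $y\in H^1_0(\Omega)$ of $Ay=F$.*

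*(d) For all data as in Section 2 and every $\delta>\delta_0$ at which $(P_\delta)$ is stable, $(P_{\delta h})$ has a solution $\bar u_h$ for small $h$, and*
$$\lim_{h\to0}J_h(\bar u_h)=\inf(P_\delta)=\min(RP_\delta).$$
*Every such family $\{\bar u_h\}$ has limit points in $\mathcal R$ as $h\to0$, and each of them solves $(RP_\delta)$.*

*Then (a) implies (b), (c) and (d). Under (H3) the four statements are equivalent.*

*More precisely, if (H3) holds and $D>0$, there are an elliptic operator and $F\in L^\infty(\Omega)$ such that, for the data $f=F(x)+u$, $\mathcal K\subset[-1,1]$ and $g=y$, and for every $\delta\in\mathbb R$, problem $(P_{\delta h})$ has no feasible control for infinitely many $h$.*

*Proof.* Theorem 1 shows that (a) implies (b). The Galerkin solutions converge in $H^1_0(\Omega)$, so (b) implies (c) by the Arzelà–Ascoli theorem.

We prove that (a) implies (d). Let $\delta_0<\delta'<\delta$ and let $u$ be feasible for $(P_{\delta'})$. On each element, let $u_h$ be a point of $\mathcal K$ nearest to the mean of $u$. Then $u_h\to u$ in $L^1(\Omega)$, and hence in $\mathcal R$. By Lemma 6, $u_h$ is feasible for $(P_{\delta h})$ when $h$ is small, and $J_h(u_h)\to J(u)$. Since $\mathcal U_h$ is compact, a solution $\bar u_h$ exists. Taking the infimum over $u$ and using stability, we get
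$$\limsup_{h\to0}J_h(\bar u_h)\le\lim_{\delta'\nearrow\delta}\inf(P_{\delta'})=\inf(P_\delta). \tag{20}$$

For $\delta''>\delta$, the density of $\mathcal U$ in $\mathcal R$ and the continuity noted after Lemma 6 give $\inf(P_{\delta''})\le\inf(RP_\delta)\le\inf(P_\delta)$. By stability, $\inf(RP_\delta)=\inf(P_\delta)$.

Every subsequence of $\{\bar u_h\}$ has a further subsequence converging to some $r\in\mathcal R$. The vertices become dense in $\bar\Omega$, so Lemma 6 shows that $r$ is feasible for $(RP_\delta)$ and that the costs converge to $J_R(r)$. By (20), $r$ is optimal. This proves (d).

Finally, assume (H3) and $D>0$. Theorem 2 contradicts (b) and (c). Take $a$, $h_j$ and $z_j$ from that theorem, and write
$$G_j=G^a_{h_j,z_j},\qquad\hat G_j=G_j/\|G_j\|_{L^1}.$$
We may assume that $z_j$ converges to a point $z_*$. By Lemma 4 and Rellich's theorem, applied away from $z_*$, we may also assume that $\hat G_j$ converges almost everywhere.

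The sequence $\hat G_j$ cannot converge weakly to zero in $L^1(\Omega)$. If it did, the Dunford–Pettis and Vitali theorems would give strong convergence to zero, whereas its norm is one. So there is $F\in L^\infty(\Omega)$ with $\int F\hat G_j\ge2$ along a subsequence. For every $u_h\in\mathcal U_{h_j}$,
$$y_{h_j}(u_h)(z_j)=\int(F+u_h)\,G_j\ \ge\ \|G_j\|_{L^1}\to\infty .$$
Thus, whatever $\delta$ is, $(P_{\delta h_j})$ has no feasible control for large $j$ in this subsequence. On the other hand, for $\delta>M_0$ every control is feasible for $(P_\delta)$, so $\delta>\delta_0$ and the problem is stable. Hence (d) fails. $\square$
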